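# Can Quantum Entanglement Close the Gap to the Cutset Bound of a Classical Relay Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizrahi and Pereg showed that the cutset bound for a classical unit-delay relay channel survives entanglement between the sender and the relay. We examine how far this converse can be improved. First, we derive a stronger bound, valid even when all three terminals share an entangled state of any finite dimension. It gives a tight lower bound for Cover's problem: on every discrete symmetric primitive relay channel, the link rate needed to reach the infinite-link capacity is the same with and without entanglement. It also shows that the assisted capacity of every scalar Gaussian relay channel with nonzero gains is strictly below the cutset bound. Second, we construct a unit-delay channel on which sender–relay entanglement attains the cutset bound and violates the strengthened cutset bound of El Gamal, Gohari and Nair. That bound therefore cannot be carried over to the entangled setting.

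## I. Introduction

In a relay channel, a sender transmits $X$, a relay observes $Z$ and transmits $T$, and a destination observes $Y$. We consider the unit-delay model, where $T_i$ may depend only on the earlier observations $Z^{i-1}$. The basic converse for this model is the cutset bound [2],

$$
I_{\rm cut}=\max_{p_{XT}}\min\{I(XT;Y),\,I(X;YZ|T)\}.
$$

The cutset bound is often loose, and a question of Cover [3] has guided the search for better converses. Suppose that the relay and the destination observe the input through independent copies of one channel, and that the relay has a separate link to the destination. How fast must this link be to do as well as an infinite one? After a partial converse by Zhang [4], the Gaussian and binary symmetric cases were solved by Wu, Barnes and Özgür [5], [6], and the general discrete case by Liu [7]. El Gamal, Gohari and Nair [8] derived a strengthened cutset bound. It answers the question for full-rank channels and improves on the cutset bound for every Gaussian relay channel with nonzero gains.

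Entanglement can increase the capacity of classical multiple access channels [9] and of channels with causal state information [10]. Mizrahi and Pereg [1] found such a gain for a zero-delay relay. For a unit-delay relay, they proved that entangled transmitters obey the cutset bound. To our knowledge, no better converse was known with entanglement, so it was possible that entanglement attains the cutset bound on all the channels above. The classical proofs do not exclude this. They use the fact that the relay's transmissions depend on the codeword only through its observations, and this fails when the terminals measure an entangled state.

In this work, we prove a converse beyond the cutset bound that allows finite-dimensional entanglement among all three terminals. It has three consequences.

- Cover's problem has the same answer with and without entanglement, for every discrete symmetric channel.
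- On Gaussian relay channels with nonzero gains, entanglement never attains the cutset bound. In the primitive Gaussian model, we determine the exponent at which the assisted capacity approaches its infinite-link value.
- On almost every discrete relay channel, entangled transmitters attain the cutset bound only if classical partial decode-forward does.

We also show a limit to such improvements. On a channel built from the magic square, entangled transmitters attain the cutset bound and exceed the bound of [8].

Our single-letterization follows [8], with an additional auxiliary variable and a quantum register. The main difficulty lies in evaluating it. The register has unbounded dimension, so compactness is unavailable. Moreover, the distance to a quantum Markov chain can be much larger than the conditional mutual information [11]. We instead use the resolvent method of Petz [12] and Carlen and Vershynina [13] to construct an observable that estimates the relay's observation, with an error bound independent of the dimension.

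Sections II and III give the notation and the model. Section IV contains the converse results, Section V the example, and Section VI a discussion. Two technical lemmas are proved in the appendices.

## II. Basic Notation

Logarithms are natural, $\mathsf C(s)=\frac12\log(1+s)$, and $Y_i^n=(Y_i,\dots,Y_n)$. Our $Z$ and $T$ are denoted by $Y_r$ and $X_r$ in [1].

We work with states of classical variables $\omega$, finite-valued or real, and a finite-dimensional quantum system $B$. Such a state has an operator-valued density $\rho(\omega)=p(\omega)\rho_B^\omega$. For a collection $\Omega$ of registers, $\rho_\Omega$ is the marginal density, which is a scalar if $B\notin\Omega$. For a classical variable $S$, define the random Hermitian operator

$$
\mathsf L(S|\Omega)=\log\rho_{S\Omega}-\log\rho_\Omega .
$$

For an operator $\mathsf O$ on $B$ that depends on $\omega$, we use the norm

$$
\|\mathsf O\|_\rho=\big(\mathbb E\,\mathrm{Tr}[\mathsf O\rho_B^\omega\mathsf O^\dagger]\big)^{1/2}.
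$$

The Markov chain $\Omega-S-S'$ means that $S'$ is generated from $S$ by a classical channel. For probability densities, we use the Pinsker–Barron inequality

$$
\mathbb E_p\Big|\log\frac pq\Big|\le D(p\|q)+\|p-q\|_1\le D(p\|q)+\sqrt{2D(p\|q)} .\tag{1}
$$

## III. Coding With Entangled Terminals

### A. Strictly-Causal Coding

**Definition 1.** A code of rate $R$ and length $n$ for a memoryless relay channel $P_{YZ|XT}$ consists of:

- a uniform message $M$ with $\lceil e^{nR}\rceil$ values;
- a state $\Psi_{AG_0B}$ of arbitrary finite dimension, shared by Alice, the relay and Bob;
- a measurement on $A$, chosen according to $M$, with outcome $X^n$;
- relay instruments $G_{i-1}\to G_i$, chosen according to $(Z^{i-1},T^{i-1})$, with outcomes $T_i$;
- a decoding measurement on $B$, chosen according to $Y^n$.

All measurements have finitely many outcomes. For Gaussian channels, the outcomes are real values that may depend on the code.

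Let $C_{\rm E}$ be the supremum of rates achievable with vanishing average error probability. If $B$ is trivial, we obtain the capacity with entangled transmitters $C_{\rm ET}$ of [1]. With $C$ the unassisted capacity, $C\le C_{\rm ET}\le C_{\rm E}$.

### B. Channel Classes

Besides general channels on finite alphabets, we consider the following.

A *primitive* relay channel will mean one of product form: Bob receives $(Y,Y')$, and the channel law is $W(y|x)W_r(z|x)P_0(y'|t)$, where $P_0$ is a discrete channel of capacity $R_0$. It is *symmetric* if $W_r=W$. Here

$$
I_{\rm cut}(R_0)=\max_{p_X}\min\{I(X;Y)+R_0,\ I(X;YZ)\},
$$

and the infinite-link capacity is $C_\infty=\max_{p_X}I(X;YZ)$. A relay that sends an index after observing a whole block is covered by delaying its transmission by one block.

The *primitive Gaussian* channel has $Y=aX+N$ and $Z=bX+N_r$. The *Gaussian relay channel* has $Y=aX+dT+N$ and $Z=bX+N_r$. The noises are independent standard normal variables, and each real input has expected average power at most one.

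## IV. Negative Results

### A. A Strengthened Cutset Bound With Entanglement

**Definition 2.** A state of $(U,V,X,T,Y,Z)$ is *admissible* if:

- $U,X,T$ are finite-valued and satisfy any power constraints;
- $V=(V_0,B)$, where $V_0$ is classical and determines $T$;
- the states $\rho_B^\omega$ are uniformly positive definite;
- $(Y,Z)$ follows the channel law given $(X,T)$, and $UV-XTZ-Y$.

For an admissible state, let

$$
\Lambda=I(V;Y|TZ)+I(X;Y|UVZ)+I(U;Z|VY).
$$

**Theorem 1.** For each channel of Section III,

$$
C_{\rm E}\le\sup\min\big\{I(X;YZ|T)-\Lambda,\ \ I(XT;Y)-I(UV;Z|XTY),\ \ I(UV;Y)\big\},\tag{2}
$$

where the supremum is over admissible states. The same bound holds for $C_{\rm ET}$ with $V$ classical.

The right-hand side is at most $I_{\rm cut}$. Its first term can be rewritten as

$$
I(X;YZ|T)-\Lambda=I(X;Z|T)+I(U;Y|V)-I(U;Z|V).\tag{3}
$$

Indeed, the Markov chain gives $I(X;Y|TZ)=I(V;Y|TZ)+I(U;Y|VZ)+I(X;Y|UVZ)$, and the chain rule gives $I(U;Y|VZ)-I(U;Z|VY)=I(U;Y|V)-I(U;Z|V)$.

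### B. Consequences

Consider a discrete primitive channel, and delete the outputs that no input can produce. Let $Q_{YZ}$ be the unique capacity-achieving output distribution of $X\to(Y,Z)$. Its marginals have full support [7, Sec. 4.3]. Following [7], write $z\sim z'$ if $Q_{Y|Z=z}=Q_{Y|Z=z'}$, let $\underline Z$ be the class of $Z$, and set

$$
R^*=H(\underline Z|Y)_Q .
$$

**Theorem 2 (Cover's problem with entanglement).** Consider a discrete primitive relay channel such that either (a) $W_r=W$, or (b) $W>0$ and all classes are singletons. Then

$$
C_{\rm E}(R_0)=C_\infty\iff R_0\ge R^*\iff C(R_0)=C_\infty .
$$

In case (a), moreover, $C_{\rm E}(R_0)<I_{\rm cut}(R_0)$ whenever $0<R_0<R^*$.

The unassisted statement is due to Liu [7, Th. 1 and 2]. For a binary symmetric channel with crossover probability $p\ne\frac12$, we have $R^*=h_2(2p(1-p))$, where $h_2$ is the binary entropy. The cutset bound only requires $R_0\ge h_2(2p(1-p))-h_2(p)$. As $p\to\frac12$, this requirement tends to zero, whereas $R^*$ tends to one bit.

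**Theorem 3 (Gaussian channels).** Let $a,b,d>0$.

1. For the Gaussian relay channel, $C_{\rm E}<I_{\rm cut}$.
2. For the primitive Gaussian channel, there is $c=c(a,b)>0$ such that for all $R_0\ge0$,
$$
\frac{c\,e^{-2R_0}}{1+R_0}\le C_\infty-C_{\rm E}(R_0)\le C_\infty-C(R_0)\le\frac{b^2e^{-2R_0}}{2(1+a^2)},
$$
and $C_\infty-C_{\rm ET}(R_0)\ge c\,e^{-2R_0}$.

Next, recall the partial decode-forward rate [2], [14], which is achievable without assistance:

$$
R_{\rm PDF}=\max_{p_{VXT}}\min\{I(XT;Y),\ I(V;Z|T)+I(X;Y|VT)\}.
$$

**Theorem 4.** Consider a discrete relay channel such that:

1. all transition probabilities are positive;
2. for each $t$, the laws $P_{Y|XT}(\cdot|x,t)$ are distinct for distinct $x$;
3. a unique $t$ maximizes $\max_{p_X}I(X;YZ|T=t)$.

Then $C_{\rm ET}=I_{\rm cut}$ if and only if $R_{\rm PDF}=I_{\rm cut}$.

If $|\mathcal X|,|\mathcal Y|\ge2$, these conditions hold for almost every channel. For the third, note that point-to-point capacity is convex in the channel and positive almost everywhere, so its level sets have measure zero.

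### C. Proof of Theorem 1

Consider codes of rate $R$ with vanishing error. Replace $B$ by the maximally mixed state with probability $1/n$. This raises the error probability by at most $1/n$, preserves the law of the channel inputs, and makes the conditional states of $B$ uniformly positive definite. By Fano's inequality and data processing,

$$
nR\le I(M;Y^nB)+o(n).
$$

No encoder observes $Y^n$. Hence $Y^n$ can be generated last, letter by letter, from $P_{Y|XTZ}$. Define

$$
V_i=(B,Z^{i-1},T^i,Y_{i+1}^n).
$$

Then $MV_i-X_iT_iZ_i-Y_i$. We bound $I(M;Y^nB)$ in three ways.

*1) Broadcast cut.* We first apply the telescoping argument of [1] to $\Sigma_i=(B,G_i,Z^{i-1},T^i)$. By no-signaling, $I(M;\Sigma_1)=0$. The relay's instrument maps $(\Sigma_i,Z_i)$ to $\Sigma_{i+1}$, and

$$
I(M;Z_i|\Sigma_i)\le I(MX_i\Sigma_i;Z_i|T_i)=I(X_i;Z_i|T_i).
$$

Therefore,

$$
I(M;V_nZ_n)=I(M;BZ^nT^n)\le\sum_iI(X_i;Z_i|T_i).
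$$

Now $(V_1,Y_1)$ contains $(Y^n,B)$, and $(V_{i+1},Y_{i+1})$ contains $(V_i,Z_i)$. Thus

$$
\begin{aligned}
I(M;Y^nB)&\le I(M;V_nZ_n)+\sum_i\big[I(M;V_iY_i)-I(M;V_iZ_i)\big]\\
&\le\sum_i\big[I(X_i;Z_i|T_i)+I(M;Y_i|V_i)-I(M;Z_i|V_i)\big].
\end{aligned}\tag{4}
$$

*2) Multiple-access cut.* Let $\Xi=(M,X^n,B)$. Since $I(M;B)=0$,

$$
\begin{aligned}
I(M;Y^nB)&\le I(\Xi;Y^n)=I(\Xi Z^nT^n;Y^n)-I(Z^nT^n;Y^n|\Xi)\\
&\le\sum_i\big[I(X_iT_iZ_i;Y_i)-I(Z_i;Y^n|\Xi Z^{i-1}T^i)\big].
\end{aligned}
$$

By strict causality, $Z_i$ is independent of $(\Xi,Z^{i-1},T^i)$ given $(X_i,T_i)$. Hence

$$
\begin{aligned}
I(Z_i;Y^n|\Xi Z^{i-1}T^i)&=I(Z_i;Y^n\Xi Z^{i-1}T^i|X_iT_i)\\
&\ge I(Z_i;Y_i|X_iT_i)+I(Z_i;MV_i|X_iT_iY_i).
\end{aligned}
$$

It follows that

$$
I(M;Y^nB)\le\sum_i\big[I(X_iT_i;Y_i)-I(MV_i;Z_i|X_iT_iY_i)\big].\tag{5}
$$

*3) Message bound.* By the chain rule,

$$
I(M;Y^nB)=\sum_iI(M;Y_i|BY_{i+1}^n)\le\sum_iI(MV_i;Y_i).\tag{6}
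$$

Let $J$ be an independent uniform time index. Set $U=M$, $V=(J,V_J)$ and $(X,T,Y,Z)=(X_J,T_J,Y_J,Z_J)$. This state is admissible. Since $J-XT-YZ$, removing the conditioning on $J$ cannot decrease $I(X;Z|TJ)$ or $I(XT;Y|J)$, and $I(UV;Z|XTYJ)=I(UV;Z|XTY)$. Also $I(UV;Y|J)\le I(UV;Y)$. The theorem follows from (3)–(6). ∎

### D. Estimating the Relay's Observation

Call a state of $(U,V,X,Y,Z)$ *decoupled* if its registers are of the kind in Definition 2 and $UVZ-X-Y$. For such a state, define

$$
\begin{aligned}
\Lambda_0&=I(V;Y|Z)+I(X;Y|UVZ)+I(U;Z|VY),\\
F&=I(X;YZ)-\Lambda_0=I(X;Z)+I(U;Y|V)-I(U;Z|V),\\
\gamma&=I(UV;Z|X).
\end{aligned}
$$

The two expressions for $F$ agree as in (3).

For a primitive channel and any $R<C_{\rm E}(R_0)$, Theorem 1 gives a decoupled state with

$$
R\le F,\qquad R\le I(X;Y)+R_0-\gamma .\tag{7}
$$

To see this, note that $Y'$ is generated from $T$, which $V$ determines, so $I(U;YY'|V)=I(U;Y|V)$. Furthermore, $I(X;Z|T)\le I(X;Z)$ and $I(XT;YY')\le I(X;Y)+R_0$. Finally, $I(UV;Z|XTYY')=I(UV;Z|XT)=\gamma$, because $I(T;Z|X)=0$.

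Our goal is to show that a small $\Lambda_0$ forces a large $\gamma$.

For $\kappa\ge1$, call a classical variable $S$ *$\kappa$-regular* if there are a constant $\beta$ and a probability density $\tau>0$ such that

$$
\rho\le\beta\int\rho\,ds\qquad\text{and}\qquad\beta\,\mathbb E[1/\tau(S)]\le\kappa .
$$

A variable on a finite set $\mathcal S$ is $|\mathcal S|$-regular, with $\beta=1$ and $\tau$ uniform. Suppose instead that $S=S'+\delta N'$, where $0<\delta\le1$ and $N'$ is standard normal and independent of $S'$ and the other registers. Then $S$ is regular with $\kappa=2(1+\mathbb ES^2)/\delta$, by taking $\beta=1/(\delta\sqrt{2\pi})$ and $\tau$ the Cauchy density.

**Lemma 5.** Let $S$ be $\kappa$-regular, and let $\Gamma,\Omega$ be disjoint collections of other registers, in a state whose $\rho_B^\omega$ are positive definite. If $I(S;\Gamma|\Omega)\le\varepsilon$ with $0<\varepsilon\le1/e$, then

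$$
\|\mathsf L(S|\Gamma\Omega)-\mathsf L(S|\Omega)\|_\rho\le6\sqrt{\varepsilon\log(\kappa/\varepsilon)} .
$$

The proof is in Appendix A.

Let $W$ be the law of $Y$ given $X$. Fix a function $g(x,y)$ with $|g|\le1$ and $\mathbb E[g(X,Y)|X]=0$, and write

$$
\langle f\rangle_g=\int W(y|x)\,g(x,y)\,f\,dy,\qquad\theta(x,z)=\langle\log p(y|z)\rangle_g .
$$

**Lemma 6.** Consider a decoupled state in which $Y$ and $Z$ are $\kappa$-regular and $\Lambda_0\le\varepsilon$, with $0<\varepsilon\le1/e$. There is a measurement on $(U,V,X)$ whose outcome $\hat\theta$ satisfies

$$
\mathbb E|\hat\theta-\theta(X,Z)|\le18\sqrt{\varepsilon\log(\kappa/\varepsilon)} .
$$

If $V$ is classical, the bound improves to $4\sqrt\varepsilon$.

*Proof.* The three terms of $\Lambda_0$ correspond to the operators

$$
\begin{aligned}
\mathsf E_1&=\mathsf L(Y|VZ)-\mathsf L(Y|Z),\\
\mathsf E_2&=\mathsf L(Y|XUVZ)-\mathsf L(Y|UVZ),\\
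\mathsf E_3&=\mathsf L(Z|UVY)-\mathsf L(Z|VY).
\end{aligned}
$$

Here $\mathsf L(Y|XUVZ)=\log W(Y|X)$. In the sum, the terms $\log\rho_{VYZ}$ and $\log\rho_{UVYZ}$ cancel:

$$
\mathsf E_1+\mathsf E_2+\mathsf E_3=\log W(Y|X)-\mathsf L(U|VY)-\log p(Y|Z)+\mathsf L(U|VZ).\tag{8}
$$

By Lemma 5, this operator has norm at most $18\sqrt{\varepsilon\log(\kappa/\varepsilon)}$.

Given the other classical variables, $Y$ has law $W(\cdot|X)$, and $\rho_B^\omega$ does not depend on $Y$. By Jensen's inequality, $\langle\cdot\rangle_g$ is therefore a contraction for $\|\cdot\|_\rho$. It annihilates the last term of (8), which does not depend on $Y$. Hence

$$
\|\mathsf O-\theta(X,Z)\|_\rho\le18\sqrt{\varepsilon\log(\kappa/\varepsilon)},\qquad\mathsf O=\big\langle\log W(Y|X)-\mathsf L(U|VY)\big\rangle_g .
$$

The integral defining $\mathsf O$ exists almost surely, since the other terms of (8) are integrable in $y$. The operator $\mathsf O$ is Hermitian and depends only on $(U,V_0,X)$. Measuring it on $B$ gives $\mathbb E(\hat\theta-\theta)^2=\|\mathsf O-\theta\|_\rho^2$, which proves the first claim.

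If $V$ is classical, each $\mathsf E_j$ is a log-likelihood ratio, and their means sum to $\Lambda_0$. By (1), $\sum_j\mathbb E|\mathsf E_j|\le\varepsilon+\sqrt{6\varepsilon}\le4\sqrt\varepsilon$. The same argument then applies in $L^1$. ∎

### E. Proof of Theorem 2

*1) The equivalence classes.* Let $p^*$ be any input distribution that achieves $C_\infty$. In case (a),

$$
Q(z,z')=\sum_xp^*(x)W(z|x)W(z'|x)
$$

is a Gram matrix. If $z\sim z'$, then

$$
Q(z,z)\,Q(z',z')=Q(z,z')^2 .\tag{9}
$$

By the equality case of Cauchy–Schwarz, (9) implies that $W(z|\cdot)$ and $W(z'|\cdot)$ are proportional on the support of $p^*$. This in turn implies $z\sim z'$, so the three conditions are equivalent.

In particular, $I(X;Y\underline Z)=C_\infty$ under $p^*$. The same holds trivially in case (b). Compress-forward with description $\underline Z$ therefore gives $C(R_0)=C_\infty$ for $R_0\ge R^*$ [7, Prop. 2]. Since $C\le C_{\rm E}\le C_\infty$, the stated equivalences reduce to the following lower bound.

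*2) Lower bound on the link rate.* Suppose that $C_{\rm E}(R_0)=C_\infty$. Take a sequence of states satisfying (7) with $R\to C_\infty$, and pass to a subsequence along which $p_X\to p^*$. Then $p^*$ achieves $C_\infty$, and $\Lambda_0\to0$.

Fix $x$ with $p^*(x)>0$, and let $z\not\sim z'$ lie in the support of $W_r(\cdot|x)$. On the support of $W(\cdot|x)$, the function

$$
y\mapsto\log Q(y|z)-\log Q(y|z')
$$

is finite and nonconstant. In case (b), this follows from the definition of $\sim$. In case (a), equal values at $y=z$ and $y=z'$ would give (9).

Applying $\langle\cdot\rangle_g$ to this function thus defines a nonzero linear functional of the zero-mean function $g(x,\cdot)$. Choose $g(x,\cdot)$ outside the finitely many kernels, scaled so that $|g|\le1$. Set $g(x,\cdot)=0$ if $p^*(x)=0$.

For $p^*(x)>0$ and $W_r(z|x)>0$, the values $\theta(x,z)$ converge along the sequence to $\langle\log Q(y|z)\rangle_g$. For each such $x$, these limits differ between classes. By Lemma 6, rounding $\hat\theta$ to the nearest limit recovers $\underline Z$ with vanishing error probability. Data processing and Fano's inequality give

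$$
\gamma\ge I(\hat\theta;\underline Z|X)\ge H(\underline Z|X)-o(1).
$$

In the limit, (7) yields

$$
R_0\ge C_\infty-I(X;Y)+H(\underline Z|X)=I(X;\underline Z|Y)+H(\underline Z|XY)=R^* .
$$

*3) Gap to the cutset bound.* We use the following observation. Let $f_1,f_2$ be continuous on a simplex, with $f_2$ concave, and let $m=\max\min\{f_1,f_2\}$. Then

$$
m<\max f_2\ \Longrightarrow\ f_1=m\ \text{ at every maximizer of }\min\{f_1,f_2\}.\tag{10}
$$

Otherwise, a small step toward a maximizer of $f_2$ would increase the minimum.

Assume (a), and suppose that $C_{\rm E}(R_0)=I_{\rm cut}(R_0)$ with $0<R_0<R^*$. By step 2, $I_{\rm cut}(R_0)<C_\infty$. Take states satisfying (7) with $R\to I_{\rm cut}(R_0)$ and with $p_X$ convergent. The limit maximizes the cutset expression. Hence $I(X;Y)+R_0\to I_{\rm cut}(R_0)$ by (10), and so $\gamma\to0$.

Since $W_r=W$, we have $\gamma=D(\rho_{UVXZ}\|\rho_{UVXY})$. By the quantum Pinsker inequality, the trace distance between these two states tends to zero. Conditional entropy is uniformly continuous in trace distance, independently of the dimension of the conditioning system [15]. Therefore

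$$
F-I(X;Y)=[H(Y|V)-H(Z|V)]-[H(Y|UV)-H(Z|UV)]\to0 .
$$

Thus $F\to I_{\rm cut}(R_0)-R_0$, which contradicts $R\le F$. ∎

### F. Proof of Theorem 3

**Lemma 7.** Consider a decoupled state with $Y=aX+N$, $Z=bX+N_r$ and $\mathbb EX^2\le1$, where $X$ and the standard normal variables $N,N_r$ are independent. Then

$$
\mathsf C(a^2+b^2)-F\ge\frac{c\,e^{-2\gamma}}{1+\gamma}.
$$

If $V$ is classical, the denominator can be omitted. The constant $c>0$ can be chosen uniformly for $(a,b)$ in any compact subset of $(0,\infty)^2$.

The proof is in Appendix B.

*1) Primitive channel.* Here $C_\infty=\mathsf C(a^2+b^2)$ and $I(X;Y)\le\mathsf C(a^2)\le C$. As $R$ approaches the assisted capacity, (7) gives $\gamma\le R_0+o(1)$. Lemma 7 then yields both lower bounds on the gap. The compress-forward rate [8, Eq. (32)] can be written as

$$
C_\infty-\mathsf C\Big(\frac{b^2e^{-2R_0}}{1+a^2}\Big),
$$

which gives the upper bound.

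*2) Gaussian relay channel.* The cutset bound is $\max_{0\le\varrho\le1}\min\{f_1(\varrho),f_2(\varrho)\}$ [8, Eq. (18)], where

$$
f_1(\varrho)=\mathsf C(a^2+d^2+2\varrho ad),\qquad f_2(\varrho)=\mathsf C\big((1-\varrho^2)(a^2+b^2)\big).
$$

For $0<R<C_{\rm E}$, take an admissible state in which all terms of (2) are at least $R$. Let $\mu T$ be the orthogonal projection of $X$ onto the span of $T$ in $L^2$, and let $\varrho^2=\mathbb E(\mu T)^2$. Define

$$
\tilde X=X-\mu T,\qquad\tilde Y=a\tilde X+N,\qquad\tilde Z=b\tilde X+N_r .
$$

Then $\mathbb E\tilde X^2\le1-\varrho^2$ and $\mathbb E[XT]\le\varrho$, so $I(XT;Y)\le f_1(\varrho)$.

The state of $(U,V,\tilde X,\tilde Y,\tilde Z)$ is decoupled. The new variables differ from the old ones by multiples of $T$, which $V$ determines. As $N_r$ is independent of $(X,T)$, we have $I(X;Z|T)\le I(\tilde X;\tilde Z)$ and $I(UV;Z|XTY)=I(UV;\tilde Z|\tilde X)$. For this decoupled state, therefore,

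$$
R\le F\le f_2(\varrho),\qquad R\le f_1(\varrho)-\gamma .
$$

Suppose that $C_{\rm E}=I_{\rm cut}$. Let $R\to I_{\rm cut}$ along a sequence with $\varrho\to\varrho^*$. Then $f_1(\varrho^*)\ge I_{\rm cut}$, and $\varrho^*<1$ because $I_{\rm cut}>0$. Since $\gamma\le f_1(1)$, Lemma 7 with gains $\sqrt{1-\varrho^2}\,(a,b)$ gives $f_2(\varrho^*)>I_{\rm cut}$. As $f_1$ is strictly increasing, both functions exceed $I_{\rm cut}$ slightly to the right of $\varrho^*$. This is a contradiction. ∎

### G. Proof of Theorem 4

Since $R_{\rm PDF}\le C_{\rm ET}\le I_{\rm cut}$, only one direction needs proof. We extend the classical argument in [8, Remark 6].

Suppose that $C_{\rm ET}=I_{\rm cut}$. Now $V$ is classical. The support lemma [14, App. C], applied first to $V$ and then to $U$ for each value of $V$, bounds both alphabets. Hence the supremum in (2) is attained. At an optimal state, all three terms are at least $I_{\rm cut}$, and $p_{XT}$ maximizes the cutset expression.

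If $I_{\rm cut}=\max I(X;YZ|T)$, condition 3 forces $T$ to be constant. Then $R_{\rm PDF}\ge I(X;Y|T)=I(XT;Y)\ge I_{\rm cut}$.

Otherwise, $I(XT;Y)=I_{\rm cut}$ by (10), so $I(UV;Z|XTY)=0$. We also have $I(UV;Y|XTZ)=0$. By condition 1, $p(u,v|x,t,y,z)$ then depends on neither $y$ nor $z$, that is, $UV-XT-YZ$.

The third term of (2) now gives $I(UV;Y)\ge I(XT;Y)=I(UVX;Y)$, so $I(X;Y|UV)=0$. By condition 2, $X$ is a function of $(U,V)$. Thus (3) equals

$$
I(X;Z|T)+I(X;Y|V)-I(X;Z|V)=I(V;Z|T)+I(X;Y|VT),
$$

and $R_{\rm PDF}\ge I_{\rm cut}$. ∎

## V. Positive Result

For a discrete primitive channel, the strengthened cutset bound [8, Prop. 1] states that $C\le I_{\rm EGN}$, where

$$
I_{\rm EGN}=\max\min\big\{I(X;YZ)-I(V;Y|Z)-I(X;Z|VY),\ \ I(X;Y)+R_0-I(V;Z|XY)\big\}.\tag{11}
$$

The maximum is over $p(x)p(v|x,z)$ with $|\mathcal V|\le|\mathcal X||\mathcal Z|+1$. This is (7) with $V$ classical and $U=X$. We show that (11) fails with entanglement, so Theorem 1 cannot be strengthened by setting $U=X$.

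### A. A Unit-Delay Magic-Square Channel

Take the nine cells of a $3\times3$ square and one extra cell $*$. A *line* is a row or a column together with $*$, so there are six lines of four cells each. An assignment $\phi:\ell\to\{0,1\}$ is *valid* if its parity is even when $\ell$ is a row and odd when $\ell$ is a column.

The input $X=(\ell,\phi)$ is a line with a valid assignment. The outputs are

$$
Y=\ell,\qquad Z=(S,\phi(S)),
$$

where $S$ is a uniformly random cell of $\ell$. The relay link carries one noiseless bit, so $R_0=\log2$.

**Theorem 8.** For this channel,

$$
C\le I_{\rm EGN}<\log12=C_{\rm ET}=I_{\rm cut}=C_\infty .
$$

In particular, entangled transmitters reach $C_\infty$ with a link that is classically too slow. Theorem 2 therefore does not extend to all primitive channels.

### B. Classical Bound

Given $\ell$, the cell $S$ is independent of $\phi$. Hence

$$
I(X;YZ)=H(\ell)+H(\phi(S)|\ell,S)\le\log12,\qquad I(X;Y)+R_0\le\log12 .\tag{12}
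$$

Suppose that $I_{\rm EGN}=\log12$, and take a maximizer of (11). Then equality holds in (12), so every pair $(\ell,(s,j))$ with $s\in\ell$ and $j\in\{0,1\}$ has positive probability. Furthermore,

$$
I(V;Z|XY)=I(X;Z|VY)=I(V;Y|Z)=0 .
$$

Fix a value $v$ of positive probability. By the first equality, $Z$ has law $W_r(\cdot|x)$ given $(x,v)$. By the second, all inputs that occur with $v$ and have the same line induce the same law of $Z$. Thus each line $\ell$ that occurs with $v$ does so with a single assignment $\phi_\ell$.

Let $\ell$ occur with $v$, and let $s\in\ell$. Then $z=(s,\phi_\ell(s))$ occurs with $v$. By the third equality, every line $\ell'\ni s$ occurs with $(v,z)$, and hence $\phi_{\ell'}(s)=\phi_\ell(s)$. Taking $s=*$ shows that all six lines occur.

We have obtained one assignment to the ten cells that is valid on every line. The six parities must have an odd sum. But this sum counts $*$ six times and every other cell twice, a contradiction.

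### C. Given Entanglement

Associate the cells with the Mermin–Peres observables [16], [17], in the form used in [1]:

| | | |
|:-:|:-:|:-:|
| $\mathsf X\otimes\mathbb 1$ | $\mathbb 1\otimes\mathsf X$ | $\mathsf X\otimes\mathsf X$ |
| $\mathbb 1\otimes\mathsf Z$ | $\mathsf Z\otimes\mathbb 1$ | $\mathsf Z\otimes\mathsf Z$ |
| $-\mathsf X\otimes\mathsf Z$ | $-\mathsf Z\otimes\mathsf X$ | $\mathsf Y\otimes\mathsf Y$ |

Associate $*$ with the identity. The observables on each line commute, with product $+\mathbb 1$ for rows and $-\mathbb 1$ for columns. Alice and the relay share two EPR pairs per channel use. As in the zero-error scheme of Cubitt et al. [18], the message selects Alice's measurement.

To send a line $\ell$ and a bit $w$, Alice measures the observables of $\ell$. Reading an outcome $(-1)^j$ as the bit $j$, she obtains a valid assignment $\phi_0$. She adds $w$ to all four bits, which preserves validity, and transmits the result with $\ell$.

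The relay receives $(S,\phi_0(S)\oplus w)$ and measures the observable of cell $S$. All the observables are real symmetric matrices, so its outcome is $\phi_0(S)$. It recovers $w$ and sends it in the next channel use.

In $n$ uses, Bob obtains $n$ lines and $n-1$ bits without error. Hence $C_{\rm ET}\ge\log12$. Since $C_{\rm ET}\le I_{\rm cut}\le C_\infty\le\log12$ by (12), the theorem follows. ∎

## VI. Summary and Discussion

### A. Summary

The unit-delay converse of [1] can be strictly improved, even if the destination also shares entanglement. The improvement suffices to solve Cover's problem exactly and to separate the assisted Gaussian capacity from the cutset bound. It cannot reach the classical bound of [8] in general, as two EPR pairs per channel use already violate that bound.

### B. Converse Methods

With entanglement, the message no longer determines the codeword, and the variable $U$ accounts for the difference. The magic-square scheme exploits exactly this freedom, since Bob never learns Alice's measurement outcomes. On Cover's channels the freedom does not help to reach $C_\infty$. Identity (8) forces the auxiliaries, together with the input, to reveal the relay's sufficient statistic, and the link must pay for that information.

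### C. Future Directions

We do not know whether $C_{\rm E}(R_0)=C(R_0)$ on symmetric channels for $0<R_0<R^*$, or whether the factor $1+R_0$ in Theorem 3 is necessary. Theorem 4 is proved only for entangled transmitters, and its extension to three entangled terminals is open. The gap in Theorem 8 is obtained by compactness, and we have not determined its size.

## Appendix A: Proof of Lemma 5

The resolvent comparison below comes from [12], [13]. Controlling the tails by $\mathrm{Tr}[\rho^2\sigma^{-1}]$ is an idea of Gao and Wilde [19].

In this appendix, write

$$
\rho=\rho_{S\Gamma\Omega},\quad\sigma=\tau(s)\rho_{\Gamma\Omega},\quad\bar\rho=\rho_{S\Omega},\quad\bar\sigma=\tau(s)\rho_\Omega .
$$

The operator to be bounded is $\mathsf E=(\log\rho-\log\sigma)-(\log\bar\rho-\log\bar\sigma)$, and $\int\mathrm{Tr}[\rho\mathsf E]=I(S;\Gamma|\Omega)$. Integrals without limits are over the classical variables.

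Regularity gives $\rho\le(\beta/\tau)\sigma$. Hence, integrating over $\{\rho\ne0\}$,

$$
\int\mathrm{Tr}[\rho^2\sigma^{-1}]\le\kappa,\qquad\int\mathrm{Tr}\,\sigma\le1 .\tag{13}
$$

The same bounds hold for $\bar\rho,\bar\sigma$.

### A. Resolvent Comparison

Where $\rho\ne0$, both $\rho$ and $\sigma$ are positive definite, and $\Delta(\xi)=\sigma\xi\rho^{-1}$ is a positive definite operator on Hilbert–Schmidt space. For $\lambda>0$, define $\mathsf K_\lambda$ by

$$
\mathsf K_\lambda\rho^{1/2}=(\Delta+\lambda)^{-1}\rho^{1/2}.
$$

Set $\mathsf K_\lambda=0$ where $\rho=0$. Define $\bar{\mathsf K}_\lambda$ in the same way from $\bar\rho,\bar\sigma$. For an operator $\mathsf N$, let

$$
\Phi_\lambda(\mathsf N)=2\,\mathrm{Re}\,\mathrm{Tr}[\rho\mathsf N]-\mathrm{Tr}[\mathsf N^\dagger\sigma\mathsf N]-\lambda\,\mathrm{Tr}[\mathsf N\rho\mathsf N^\dagger].
$$

With $\xi=\mathsf N\rho^{1/2}$, this equals $2\,\mathrm{Re}\langle\rho^{1/2},\xi\rangle-\langle\xi,(\Delta+\lambda)\xi\rangle$. Completing the square gives

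$$
\Phi_\lambda(\mathsf N)\le\mathrm{Tr}[\rho\mathsf K_\lambda]-\lambda\|(\mathsf N-\mathsf K_\lambda)\rho^{1/2}\|_2^2,
$$

with equality at $\mathsf N=\mathsf K_\lambda$. This inequality also holds where $\rho=0$.

Take $\mathsf N=\bar{\mathsf K}_\lambda$, which involves only the registers $S\Omega$. Since $\Phi_\lambda$ is linear in $(\rho,\sigma)$, its integral can be computed from $(\bar\rho,\bar\sigma)$, and it equals $\int\mathrm{Tr}[\bar\rho\bar{\mathsf K}_\lambda]$. Therefore

$$
\lambda\|\mathsf K_\lambda-\bar{\mathsf K}_\lambda\|_\rho^2\le\int\mathrm{Tr}\big[\rho(\mathsf K_\lambda-\bar{\mathsf K}_\lambda)\big].\tag{14}
$$

### B. Truncation

For $x>0$ and $r\ge1$,

$$
-\log x=\int_{1/r}^r\frac{d\lambda}{x+\lambda}+\log\Big(1+\frac1{rx}\Big)-\log\Big(1+\frac xr\Big)-\log r .
$$

Apply this identity to $-(\log\Delta)\rho^{1/2}=(\log\rho-\log\sigma)\rho^{1/2}$, and to the barred counterpart. The constants $\log r$ cancel, and we obtain

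$$
\mathsf E=\int_{1/r}^r(\mathsf K_\lambda-\bar{\mathsf K}_\lambda)\,d\lambda+\mathsf R_r,
$$

where $\mathsf R_r$ consists of four logarithmic terms. We have $0\le\log(1+y)\le\sqrt y$ for $y\ge0$, as well as

$$
\langle\rho^{1/2},\Delta^{-1}\rho^{1/2}\rangle=\mathrm{Tr}[\rho^2\sigma^{-1}],\qquad\langle\rho^{1/2},\Delta\rho^{1/2}\rangle=\mathrm{Tr}\,\sigma .
$$

Thus (13) gives $\|\mathsf R_r\|_\rho\le4\sqrt{\kappa/r}$.

Integrate (14) over $[1/r,r]$ and let $r\to\infty$. This yields

$$
\int_0^\infty\lambda\|\mathsf K_\lambda-\bar{\mathsf K}_\lambda\|_\rho^2\,d\lambda\le\varepsilon .
$$

By the triangle and Cauchy–Schwarz inequalities, $\|\mathsf E\|_\rho\le\sqrt{2\varepsilon\log r}+4\sqrt{\kappa/r}$. The choice $r=\kappa/\varepsilon\ge e$ proves the lemma. ∎

## Appendix B: Proof of Lemma 7

If the gap $\mathsf C(a^2+b^2)-F$ exceeds $\frac16$, the claim holds with any $c\le\frac16$. Otherwise, let $\varepsilon\in(0,\frac16]$ be any upper bound on the gap. The implicit constants below are uniform on compact sets of $(a,b)$.

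### A. Smoothing

Let $Z'=Z+\sqrt\varepsilon N'$, with $N'$ standard normal and independent of everything else. The state of $(U,V,X,Y,Z')$ is decoupled. Denote its functionals by $F'$ and $\Lambda_0'$. In this state, $Y$ and $Z'$ are $\kappa$-regular with $\kappa=O(\varepsilon^{-1/2})$.

We have $I(U;Z'|V)\le I(U;Z|V)$ and

$$
I(X;Z)-I(X;Z')=h(Z)-h(Z')+\mathsf C(\varepsilon)\le\varepsilon/2 .
$$

Hence $F'\ge\mathsf C(a^2+b^2)-2\varepsilon$. Since $I(X;YZ')\le\mathsf C(a^2+b^2)$, it follows that

$$
\Lambda_0'\le2\varepsilon,\qquad I(X;YZ')\ge\mathsf C(a^2+b^2)-2\varepsilon .
$$

### B. Gaussian Comparison

Let $q$ be the density of $(Y,Z')$ for a standard normal input, and let $s=a^2+b^2/(1+\varepsilon)$. Then

$$
I(X;YZ')+D(p_{YZ'}\|q)=\mathsf C(s)+\frac{s(\mathbb EX^2-1)}{2(1+s)}\le\mathsf C(a^2+b^2).
$$

Thus $D(p_{YZ'}\|q)\le2\varepsilon$. By the chain rule and (1),

$$
\mathbb E\big|\log p(Y|Z')-\log q(Y|Z')\big|\le4\sqrt\varepsilon .\tag{15}
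$$

Inverting the covariance matrix of $q$ shows that

$$
\log q(y|z)=\alpha yz+\psi_1(y)+\psi_2(z),\qquad\alpha=\frac{ab}{(1+a^2)(1+\varepsilon)+b^2},
$$

for quadratic polynomials $\psi_1,\psi_2$.

### C. Estimation

Choose $g(x,y)=\mathrm{sgn}(y-ax)$. Then $\langle\log q(y|z)\rangle_g=\alpha'z+\psi_3(x)$, where $\alpha'=\alpha\sqrt{2/\pi}$ and $\psi_3=\langle\psi_1\rangle_g$.

Let $\hat\theta$ be the outcome given by Lemma 6 for the smoothed state, and set $\hat Z=(\hat\theta-\psi_3(X))/\alpha'$. Lemma 6, (15) and $\mathbb E|Z-Z'|\le\sqrt\varepsilon$ give

$$
\eta:=\mathbb E|\hat Z-Z|=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big).
$$

If $V$ is classical, then $\eta=O(\sqrt\varepsilon)$.

A real variable with mean absolute value $\eta$ has differential entropy at most $\log(2e\eta)$. By data processing,

$$
\gamma\ge I(\hat Z;Z|X)\ge h(Z|X)-h(Z-\hat Z)\ge\tfrac12\log(2\pi e)-\log(2e\eta).
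$$

For classical $V$, this gives $e^{-2\gamma}=O(\varepsilon)$, as claimed.

In general, it gives $e^{-2\gamma}\le c_1\varepsilon\log(1/\varepsilon)\le c_1\sqrt\varepsilon$ for a constant $c_1\ge2$. The outer inequality yields $\log(1/\varepsilon)\le4\gamma+2\log c_1$. Substituting this into the first inequality,

$$
\varepsilon\ge\frac{e^{-2\gamma}}{c_1(4\gamma+2\log c_1)} .
$$

This proves the lemma. ∎
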